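# Self-Scheduled Clients for Generally Smooth Non-Convex Federated Optimization: Optimal Communication under Every Curvature Growth Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Demidovich et al. (2025) proved that federated methods with local steps and reshuffling solve non-convex $(L_0,L_1)$-smooth problems with no bound on gradient dissimilarity. Their methods contact all $M$ clients for each global step. We determine how many contacts are necessary, under the weaker assumption that a client's curvature is bounded by an arbitrary continuous nondecreasing function $\ell$ of its gradient norm. We propose a method in which each client sets its own reporting period. At high accuracy, we prove a lower bound that matches it up to an absolute constant, for every $\ell$ and any number of local steps.

For $\ell(s)\asymp s^p$, the optimal number of contacts per step has order $\sqrt M$ if $p\le 6/5$, $M^{4(p-1)/(3p-2)}$ if $6/5<p<2$, and $M/\ln M$ if $p=2$. In general, it is $o(M)$ exactly when $\int^\infty s\,ds/\ell(s)$ diverges. Schedules drawn in advance, including client reshuffling, need order $M$ contacts as soon as $p\ge1$.

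## 1 Introduction

In Federated Learning, a server trains a model on data held by many clients (McMahan et al., 2017). Contacting a client is expensive, so practical methods involve few clients per round and let them take several local steps.

The analysis of such methods usually assumes Lipschitz gradients. Zhang et al. (2020) observed that curvature in neural network training grows with the gradient norm, and modelled this by $\|\nabla^2f\|\le L_0+L_1\|\nabla f\|$. Li et al. (2023) replaced the right-hand side by a general function $\ell(\|\nabla f\|)$. With heterogeneous clients, either condition creates a difficulty. Near a stationary point of the average, a few clients may still have very large gradients, and hence very large curvature. Which clients these are can change during training.

Demidovich et al. (2025, Theorems 1, 3 and 4) handle this for $(L_0,L_1)$-smooth losses that are bounded below. If the initial gap is at most $\delta$, their methods reach gradient norm $\varepsilon$ in $O(K)$ epochs or meta-epochs, where
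$$K=\frac{L_0\delta}{\varepsilon^2}+\frac{L_1\delta}{\varepsilon}.$$
Every client takes part in every such epoch. The total is $O(MK)$ participations, as for full-batch clipped gradient descent. We therefore ask: *how many of these participations are necessary, and how fast may the clients' curvature grow before partial participation stops being useful?*

### 1.1 Our contributions

- **New method with self-scheduled participation.** Algorithm 1 keeps the $O(K)$ server steps and allows any growth law $\ell$ for the clients. At high accuracy it needs $O(\Lambda K)$ participations, for an explicit $\Lambda\in[\sqrt M,M]$. At every accuracy it needs at most $O(MK)$.
- **Matching lower bound.** At high accuracy, every randomized method needs $\Omega(\Lambda K)$ participations, however many local steps it takes. The constants do not depend on $\ell$.
- **Sharp thresholds.** A speed-up of order $\sqrt M$ is possible exactly up to growth exponent $6/5$. An integral test decides whether any unbounded speed-up is possible.
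- **The price of fixing the schedule.** We also characterize methods whose client schedule is drawn in advance. Under symmetric $(L_0,L_1)$-smoothness with $L_1^2\delta\ge L_0$, they cannot improve on $MK$.
- **Results for PŁ functions.** Restarts carry the savings over to the Polyak–Łojasiewicz case.

### 1.2 Preliminaries

We study
$$\min_{x\in\mathbb R^d}\ f(x)=\frac1M\sum_{m=1}^Mf_m(x),$$
with continuously differentiable $f_m$ and starting point $x_0=0$. A point is *$\varepsilon$-stationary* if $\|\nabla f(x)\|\le\varepsilon$.

In one *participation*, a single client $m$ evaluates $(f_m,\nabla f_m)$ at up to $H$ adaptively chosen points and shares the answers. The choice of clients, the query points and the output may depend on a random seed and on all earlier answers. A round with a cohort of size $C$ counts as $C$ participations.

A method is *oblivious* if its sequence of clients does not depend on the answers. Full participation, uniform sampling and client reshuffling are oblivious.

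### 1.3 Related work

**Local training and reshuffling.** Under $(L_0,L_1)$-smoothness, Liu et al. (2022) and Crawshaw et al. (2023) analyze local methods with restrictions on heterogeneity. Demidovich et al. (2025) remove these restrictions. He et al. (2025) treat reshuffling for $\ell(s)\asymp s^p$, $p<2$, under a variance bound, and obtain $O(M^{(p+1)/2}\varepsilon^{-3})$ gradient evaluations.

**Variance reduction and client selection.** Our estimator uses the recursive gradient differences of SARAH (Nguyen et al., 2017) and the normalized steps of SPIDER (Fang et al., 2018). Reisizadeh et al. (2023) obtain $O(M+\sqrt M\varepsilon^{-2})$ when the components' mean-square curvature is controlled by the *full* gradient. Our assumptions do not give such control uniformly in $M$. Non-uniform sampling is studied by Horváth and Richtárik (2019) and Chen et al. (2022). Letting smoother clients report less often appears in LAG (Chen et al., 2018).

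The closest result is that of Rudomanov et al. (2026). They determine, up to logarithms, the complexity of *convex* sums of $(L_0,L_1)$-smooth functions. They sample by local curvature and bound the average curvature through the heterogeneity gap that we also use.

**Lower bounds.** Liang and Luo (2026) show that $K$ is optimal for a single function. By adding opposite linear terms to the components, they also show that individual $(L_0,L_1)$-smoothness alone gives no dimension-free bound. We use a bounded version of that device.

Peng et al. (2026) prove $\Omega(\sqrt ML_0\delta/\varepsilon^2)$ for individually $L_0$-smooth sums by spreading each hidden direction over all components. We use this idea too, together with gated chains (Carmon et al., 2020; Arjevani et al., 2023), random orthonormal directions (Woodworth and Srebro, 2016), and links that alternate between machines (Arjevani and Shamir, 2015).

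## 2 New method

Each client keeps an estimate $g^m$ of its own gradient. When it refreshes this estimate, it uses the observed gradient norm to decide when to refresh next. Between refreshes, it sends one unbiased correction at most, in expectation.

> **Algorithm 1 (Self-Scheduled Participation).**
>
> **Input:** accuracy $\varepsilon$, step length $\eta$, horizon $T$, floor $\sigma$, period rule $q:(0,\infty)\to\{1,2,\dots\}$, budget $B$.
>
> 1. Start at $x_0$, with every client due at step $0$.
> 2. For $t=0,\dots,T-1$:
>    - *Refresh.* Each client due at step $t$ sets $g^m\leftarrow\nabla f_m(x_t)$, $G_m\leftarrow2\max\{\sigma,\|\nabla f_m(x_t)\|\}$ and $q_m\leftarrow q(G_m)$. It is next due at step $t+q_m$.
>    - *Correct.* Each other client, independently with probability $1/q_m$, sets $g^m\leftarrow g^m+q_m\big(\nabla f_m(x_t)-\nabla f_m(x_{t-1})\big)$. Otherwise it stays silent.
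>    - *Move.* The server sets $g_t=\frac1M\sum_mg^m$ and $x_{t+1}=x_t-\eta g_t/\|g_t\|$, with $0/0=0$.
> 3. Draw $\hat x$ uniformly from $x_0,\dots,x_{T-1}$ and poll all clients. Return $\hat x$ if $\|\nabla f(\hat x)\|\le\varepsilon$. Otherwise begin a new run at line 1.
>
> A new run also begins if line 2 is about to exceed $B$ participations.

A participating client downloads at most two iterates and uploads the change in $g^m$. A client with period $1$ is tracked exactly, whatever its curvature. This is what allows fast growth laws.

## 3 Assumptions

Let $\ell:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing. Call a $C^1$ function $\phi$ *$\ell$-smooth* if
$$\|\nabla\phi(x)-\nabla\phi(y)\|\le\ell\Big(\max_{u\in[x,y]}\|\nabla\phi(u)\|\Big)\|x-y\|\qquad\text{for all }x,y.$$

**Assumption 1.** The infima $f_m^\star$ of the $f_m$ are finite. Let $f^\star=\inf f$, $\delta_0=f(x_0)-f^\star$ and $\Delta^\star=f^\star-\frac1M\sum_mf_m^\star$. Numbers $0<\delta\le D$ are given with $\delta_0\le\delta$ and $\delta_0+\Delta^\star\le D$.

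**Assumption 2.** The objective $f$ is symmetrically $(L_0,L_1)$-smooth (Chen et al., 2023). That is, it satisfies the definition above with $s\mapsto L_0+L_1s$, where $L_0>0$ and $L_1\ge0$.

**Assumption 3.** Every $f_m$ is $\ell$-smooth, where $\ell(0)\ge L_0$.

Both the symmetric and the asymmetric smoothness assumption of Demidovich et al. imply Assumptions 2 and 3 with $\ell(s)=L_0+L_1s$. Their stepsize choices also use $\delta_0$ and $\Delta^\star$.

The last assumption is needed only in Corollary 4.

**Assumption 4.** For some $\mu\in(0,L_0]$, we have $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$ for all $x$.

## 4 Theoretical convergence rates

Define
$$\Psi(G)=\int_0^G\frac{s\,ds}{\ell(s)},\qquad n(G)=\frac{MD}{D+\Psi(G)},\qquad \Lambda=\sup_{G\ge0}\ \min\left\{n(G),\ \frac{n(G)^{3/2}\,\ell(G)}{ML_0}\right\}.$$

A client with gradient norm $G$ is at least $\Psi(G)$ above its infimum. So $n(G)$ is roughly the number of clients that can have this gradient norm at once. The two terms in $\Lambda$ are the costs of polling these clients at every step and of tracking them by variance reduction. Clearly $\Lambda\le M$, and $G=0$ gives $\Lambda\ge\sqrt M$.

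Hidden constants are absolute unless stated otherwise. We assume $K\ge1/2$, since otherwise $x_0$ is already $\varepsilon$-stationary by Lemma 1. The upper bounds are proved in Appendix B.

**Theorem 1.** *Let Assumptions 1–3 hold. Choose*
$$\eta=\frac{\varepsilon}{8(L_0+L_1\varepsilon)},\quad T=\lceil64K\rceil,\quad\sigma=\sqrt{2L_0D},\quad q(G)=\left\lceil\frac1{\eta\,\ell(G)}\min\left\{\frac G4,\ \frac{\varepsilon M}{300\sqrt{n(G)}}\right\}\right\rceil,$$
*and $B=4(M+6400\,\omega\Lambda T)$, where $\omega=\max\{1,\varepsilon\sqrt M/\sigma\}$. Then Algorithm 1 almost surely returns an $\varepsilon$-stationary point. In expectation, it makes $O(K)$ server steps and uses*
$$O\big(M+\min\{M,\omega\Lambda\}\,K\big)\quad\text{participations.}$$

Let $Q^\star$ be the least budget of participations with which some method finds an $\varepsilon$-stationary point with probability at least $1/2$, on every problem satisfying Assumptions 1–3, in every dimension. Define $Q^\star_{\rm obl}$ likewise for oblivious methods. The lower bounds are proved in Appendix C.

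**Theorem 2.** *There is an absolute constant $c\in(0,1]$ such that, for every $\ell$, all $M\ge2$, all $H\ge1$ and all $\varepsilon\le c\sqrt{L_0\delta/M}$,*
$$Q^\star=\Omega\big(\Lambda L_0\delta/\varepsilon^2\big).$$

We call the following the *high-accuracy regime*:
$$M\ge2,\qquad H\ge2,\qquad \varepsilon\le c\sqrt{L_0\delta/M},\qquad L_1\varepsilon\le L_0.\tag{1}$$
In it, $\omega=1$ and $M\le K\le2L_0\delta/\varepsilon^2$. Theorems 1 and 2, with Markov's inequality, give the main conclusion.

**Corollary 1.** *Under (1), $Q^\star=\Theta(\Lambda K)$.*

For cohorts of size $C\le\Lambda$, Algorithm 1 therefore runs in $O(\Lambda K/C)$ rounds, which is optimal. The corresponding bound for Clipped RR-CLI of Demidovich et al. is $O(MK/C)$.

For oblivious methods, put $S(a)=\sup\{\sqrt{n(G)}\,\ell(G):\ \Psi(G)\le aMD\}$.

**Theorem 3.** *Under (1),*
$$\Omega\big(K\min\{M,\ S(1/64)/L_0\}\big)\ \le\ Q^\star_{\rm obl}\ \le\ O\big(K\min\{M,\ S(6)/L_0\}\big).$$

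The next two corollaries evaluate these expressions; see Appendix D.

**Corollary 2.** *Let $\ell(s)=L_0+L_1s$. Under (1),*
$$\frac{Q^\star}K=\Theta\left(\min\left\{M,\ \sqrt M+\sqrt M\,\frac{L_1^2D}{L_0}\right\}\right),\qquad\frac{Q^\star_{\rm obl}}K=\Theta\left(\min\left\{M,\ \sqrt M+M\,\frac{L_1^2D}{L_0}\right\}\right).$$

Thus the $O(MK)$ bound of Demidovich et al. improves by a factor of order $\sqrt M$ when $L_1^2D=O(L_0)$. It cannot be improved by an oblivious method when $L_1^2D\ge L_0$, or by any method when $L_1^2D\ge\sqrt ML_0$.

**Corollary 3.** *Fix $\ell$, $L_0$ and $D$, and let $M\to\infty$ with $\varepsilon$ satisfying (1). Constants may now depend on the fixed quantities.*

1. *$Q^\star=o(MK)$ if and only if $\int_0^\infty s\,ds/\ell(s)=\infty$.*
2. *$Q^\star=O(\sqrt MK)$ if and only if $\sup_G\ell(G)/(1+\Psi(G))^{3/2}<\infty$.*
3. *If $\ell(s)\asymp s^p$ as $s\to\infty$, the orders are as follows.*

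| | $0\le p\le\frac23$ | $\frac23<p<1$ | $1\le p\le\frac65$ | $\frac65<p<2$ | $p=2$ | $p>2$ |
|---|---|---|---|---|---|---|
| $Q^\star/K$ | $\sqrt M$ | $\sqrt M$ | $\sqrt M$ | $M^{\frac{4(p-1)}{3p-2}}$ | $M/\ln M$ | $M$ |
| $Q^\star_{\rm obl}/K$ | $\sqrt M$ | $M^{\frac p{2-p}}$ | $M$ | $M$ | $M$ | $M$ |

A standard restart argument gives linear convergence under the PŁ condition.

**Corollary 4.** *Let Assumptions 1–4 hold, let $\varepsilon\le\delta$, and put $\Lambda_\mu=\min\{M,\ \Lambda\max\{1,\sqrt{M\mu/L_0}\}\}$. Restarting Algorithm 1 yields $f(\hat x)-f^\star\le\varepsilon$ with an expected number of participations*
$$O\left(\Lambda_\mu\left(L_1\sqrt{\frac\delta\mu}+\frac{L_0}\mu\ln\frac{2\delta}\varepsilon\right)\right).$$

For comparison, Corollary 2 of Demidovich et al. gives $O\big(M\big(L_1^2\delta/\mu+(L_0/\mu)\ln(2\delta/\varepsilon)\big)\big)$, for affine $\ell$.

## 5 Discussion

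The value of partial participation is governed by $\Psi$, which measures how much loss a client must carry to have a large gradient. Affine growth is the point at which fixed schedules lose their polynomial advantage over full participation. Self-scheduled clients keep the whole advantage up to exponent $6/5$.

Our method uses no local steps and no reshuffling. Theorem 2 shows that local steps cannot reduce its worst-case cost in regime (1), and Theorem 3 shows that client reshuffling cannot in general attain that cost.

There are several limitations:

- Optimality is proved only in regime (1) and in high dimension. We do not claim it for Corollary 4.
- The hard instances satisfy symmetric smoothness. They need not satisfy the stronger global asymmetric condition of Demidovich et al.
- The method needs the problem parameters, and clients that keep state and are available when due.
- We have not optimized constants or run experiments.

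## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- T. Chen, G. Giannakis, T. Sun, W. Yin. LAG: Lazily aggregated gradient for communication-efficient distributed learning. *NeurIPS*, 2018.
- W. Chen, S. Horváth, P. Richtárik. Optimal client sampling for federated learning. *TMLR*, 2022.
- Z. Chen, Y. Zhou, Y. Liang, Z. Lu. Generalized-smooth nonconvex optimization is as efficient as smooth nonconvex optimization. *ICML*, 2023.
- M. Crawshaw, Y. Bao, M. Liu. Federated learning with client subsampling, data heterogeneity, and unbounded smoothness. *NeurIPS*, 2023.
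- Y. Demidovich, P. Ostroukhov, G. Malinovsky, S. Horváth, M. Takáč, P. Richtárik, E. Gorbunov. Methods with local steps and random reshuffling for generally smooth non-convex federated optimization. *ICLR*, 2025. arXiv:2412.02781.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- Q. He, P. Yu, Z. Chen, H. Huang. Revisiting convergence: Shuffling complexity beyond Lipschitz smoothness. *ICML*, 2025.
- S. Horváth, P. Richtárik. Nonconvex variance reduced optimization with arbitrary sampling. *ICML*, 2019.
- H. Li, J. Qian, Y. Tian, A. Rakhlin, A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. *NeurIPS*, 2023.
- Y. Liang, L. Luo. On the complexity of finding stationary points in stochastic $(L_0,L_1)$-smooth nonconvex optimization. arXiv:2610.21692, 2026.
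- M. Liu, Z. Zhuang, Y. Lei, C. Liao. A communication-efficient distributed gradient clipping algorithm for training deep neural networks. *NeurIPS*, 2022.
- B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.
- Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
- A. Reisizadeh, H. Li, S. Das, A. Jadbabaie. Variance-reduced clipping for non-convex optimization. arXiv:2303.00883, 2023.
- M. Rudomanov, I. Fomin, A. Gasnikov, F. Stonyakin. Descending Everest, Part II: Oracle complexity of minimizing a sum of convex $(L_0,L_1)$-smooth functions. arXiv:2611.04171, 2026.
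- A. Tyurin. Toward a unified theory of gradient descent under generalized smoothness. *ICML*, 2025.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- J. Zhang, T. He, S. Sra, A. Jadbabaie. Why gradient clipping accelerates training. *ICLR*, 2020.

## A Implications of generalized smoothness

Monotonicity of $\ell$ gives, for $a\ge1$,
$$\frac{G^2}{2\ell(G)}\le\Psi(G)\le\frac{G^2}{2\ell(0)},\qquad\Psi(aG)\le a^2\Psi(G),\qquad n(aG)\ge\frac{n(G)}{a^2}.\tag{2}$$
In particular, $G^2n(G)$ is nondecreasing, $\Psi(\sigma)\le D$, and $n(\sigma)\ge M/2$.

The following lemmas are variants of results of Zhang et al. (2020), Li et al. (2023) and Tyurin (2025).

**Lemma 1.** *If $\phi$ is $\ell$-smooth and bounded below, then $\Psi(\|\nabla\phi(x)\|)\le\phi(x)-\inf\phi$.*

*Proof.* The gradient is locally Lipschitz, so the flow $\dot x=-\nabla\phi(x)$ is locally defined. Put $G(t)=\|\nabla\phi(x(t))\|$. Then
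$$\int_0^tG^2=\phi(x)-\phi(x(t))\le\phi(x)-\inf\phi.$$
By Cauchy–Schwarz, the path is bounded on bounded time intervals, so it exists for all $t\ge0$. The same bound gives $\liminf_{t\to\infty}G(t)=0$.

The function $G$ is locally Lipschitz, and $|G'|\le\ell(G)G$ almost everywhere. Hence $\frac d{dt}\Psi(G)\ge-G^2$, so $\Psi(G(0))\le\Psi(G(t))+\phi(x)-\inf\phi$. Let $G(t)\to0$ along a sequence. ∎

**Lemma 2.** *Let $\phi$ be $\ell$-smooth, $G>0$ and $\|\nabla\phi(x)\|\le G/2$. Then $\nabla\phi$ is $\ell(G)$-Lipschitz on the ball of radius $G/(4\ell(G))$ about $x$.*

*Proof.* Suppose that, on some ray from $x$, the gradient norm first reaches $G$ at a point $y$ of the ball. Then $\|\nabla\phi(y)-\nabla\phi(x)\|\le\ell(G)\|y-x\|\le G/4$, a contradiction. So the gradient norm is below $G$ on the ball, and the definition of $\ell$-smoothness applies. ∎

**Lemma 3.** *Under Assumption 2, with $\eta$ as in Theorem 1 and $\|y-x\|\le\eta$,*
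$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac\eta8\big(\varepsilon+\|\nabla f(x)\|\big).$$

*Proof.* Let $L'$ be the maximum of $L_0+L_1\|\nabla f\|$ on the ball of radius $\eta$ about $x$. Then $\nabla f$ is $L'$-Lipschitz there, so $L'\le L_0+L_1\|\nabla f(x)\|+L_1\eta L'$. Since $L_1\eta\le1/8$, we get $L'\le2(L_0+L_1\|\nabla f(x)\|)$. The Taylor remainder is at most $L'\eta^2/2$. Now use $L_0\eta\le\varepsilon/8$ and $L_1\eta\le1/8$. ∎

## B Self-scheduled participation

### B.1 Non-convex functions

Consider one run, and ignore the budget for now. Let $\tau$ be the first $t\le T$ with $f(x_t)>f(x_0)+3\delta$, and let $\tau=\infty$ if there is none. Put $t_*=\min\{\tau,T\}$. Write $G_{m,t}$ for the value of $G_m$ after the refreshes of step $t$, and let $e_t=g_t-\nabla f(x_t)$.

The clients measure their gradient norms at different points. The next lemma shows that these measurements nevertheless obey a common bound.

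**Lemma 4.** *For $t<t_*$, we have $\sum_m1/n(G_{m,t})\le84$. If client $m$ does not refresh at step $t$, then $\|\nabla f_m(x_t)-\nabla f_m(x_{t-1})\|\le\eta\,\ell(G_{m,t})$.*

*Proof.* Let $s\le t$ be the latest refresh of $m$, and put $G=G_{m,t}$. The points $x_s,\dots,x_t$ lie within distance $(q(G)-1)\eta\le G/(4\ell(G))$ of $x_s$. Lemma 2 gives the second claim, and also $\|\nabla f_m(x_t)-\nabla f_m(x_s)\|\le G/4$.

It follows that $G\le4\max\{\sigma,\|\nabla f_m(x_t)\|\}$. By (2),
$$\Psi(G)\le16\big(D+\Psi(\|\nabla f_m(x_t)\|)\big).$$
By Lemma 1 and $t<\tau$,
$$\sum_m\Psi(\|\nabla f_m(x_t)\|)\le\sum_m(f_m(x_t)-f_m^\star)\le4MD.$$
Hence $\sum_m(D+\Psi(G_{m,t}))\le(1+16+64)MD$, which proves the first claim. ∎

**Lemma 5.** *For $t<T$, we have $\mathbb E\big[\|e_t\|^2\mathbf 1_{t<\tau}\big]\le(\varepsilon/32)^2$.*

*Proof.* Let $\mathcal F_s$ be generated by the coins of the steps before $s$. It determines $x_s$, all $G_{m,s}$, and the event $\{s<\tau\}$.

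A refresh resets a client's error to zero. At any other step $s$, its error changes by
$$\zeta_{m,s}=\big(q(G_{m,s})\theta_{m,s}-1\big)\big(\nabla f_m(x_s)-\nabla f_m(x_{s-1})\big),$$
where $\theta_{m,s}\in\{0,1\}$ is its coin. Given $\mathcal F_s$, these vectors are independent and centered. By Lemma 4, for $s<t_*$ their second moments are at most $(q(G_{m,s})-1)\eta^2\ell(G_{m,s})^2$.

Fix $t$. For $s\le t$, let $I_{m,s}$ indicate that $s<\tau$, that $m$ does not refresh at $s$, and that its next refresh is after $t$. The next refresh time was fixed at the previous refresh, so $I_{m,s}$ is $\mathcal F_s$-measurable. The terms of
$$\tilde e_t=\frac1M\sum_m\sum_{s\le t}I_{m,s}\zeta_{m,s}$$
are therefore orthogonal in $L^2$. Moreover, $e_t=\tilde e_t$ on $\{t<\tau\}$.

Put $t'=\min\{t,\tau-1\}$. All $s$ with $I_{m,s}=1$ lie in the period of client $m$ that contains $t'$, and there are at most $q(G_{m,t'})-1$ of them. By the definition of $q$ and Lemma 4,
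$$\mathbb E\|\tilde e_t\|^2\le\frac{\eta^2}{M^2}\,\mathbb E\sum_m\big(q(G_{m,t'})-1\big)^2\ell(G_{m,t'})^2\le\frac{\varepsilon^2}{300^2}\,\mathbb E\sum_m\frac1{n(G_{m,t'})}\le\frac{84\,\varepsilon^2}{300^2}.$$
This is less than $(\varepsilon/32)^2$. ∎

**Lemma 6.** *The expected number of participations in the steps $t<t_*$ is at most $B/4$.*

*Proof.* Each complete period of client $m$ contributes $1$ to $\sum_{t<t_*}1/q(G_{m,t})$. So its number of refreshes exceeds this sum by at most $1$. Its expected number of corrections is at most the expectation of the same sum. By Lemma 4, the expected total is at most
$$M+2\cdot84\,T\sup_{G\ge\sigma}\frac{n(G)}{q(G)}.$$

For $G\ge\sigma$, (2) gives $G\sqrt{n(G)}\ge\sigma\sqrt{M/2}$. Therefore
$$\max\left\{\frac4G,\ \frac{300\sqrt{n(G)}}{\varepsilon M}\right\}\le\frac{300\,\omega\sqrt{n(G)}}{\varepsilon M}.$$
Using $q\ge1$ and $\eta/\varepsilon\le1/(8L_0)$, we obtain
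$$\frac{n(G)}{q(G)}\le\min\left\{n(G),\ 38\,\omega\,\frac{n(G)^{3/2}\ell(G)}{ML_0}\right\}\le38\,\omega\Lambda.$$
Finally, $2\cdot84\cdot38\le6400$. ∎

*Proof of Theorem 1.* We have $\langle\nabla f(x_t),g_t/\|g_t\|\rangle\ge\|\nabla f(x_t)\|-2\|e_t\|$, also when $g_t=0$. Summing Lemma 3 over $t<t_*$ gives
$$f(x_{t_*})+\frac{7\eta}8\sum_{t<t_*}\|\nabla f(x_t)\|\le f(x_0)+\frac{\eta\varepsilon T}8+2\eta\sum_{t<t_*}\|e_t\|.\tag{3}$$
Since $\eta\varepsilon=\delta/(8K)$ and $K\ge1/2$, we have $8\delta\le\eta\varepsilon T\le9\delta$.

By Lemma 5 and Markov's inequality, $\sum_{t<t_*}\|e_t\|\le\varepsilon T/16$ with probability at least $1/2$. By Lemma 6, the steps $t<t_*$ use at most $B$ participations with probability at least $3/4$. Both events hold together with probability at least $1/4$.

On their intersection, (3) gives $f(x_{t_*})\le f(x_0)+9\delta/4$. Hence $\tau>T$, and the run completes within its budget. Using $f(x_0)-f(x_T)\le\delta\le\eta\varepsilon T/8$ in (3), we get
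$$\frac1T\sum_{t<T}\|\nabla f(x_t)\|\le\frac{3\varepsilon}7.$$
A uniformly chosen iterate is then $\varepsilon$-stationary with probability at least $4/7$.

Each run thus succeeds with probability at least $1/7$. It costs at most $T$ steps and $\min\{B,MT\}+M$ participations. The runs are independent, which proves the theorem. ∎

**Remark (an objective that is only $\ell$-smooth).** Suppose that Assumption 2 is replaced by $\ell$-smoothness of $f$, where $\ell(0)=L_0$ and $\Psi$ is unbounded. Then Theorem 1, with $L_1=0$ in its formulas, holds for all sufficiently small $\varepsilon$.

Indeed, the proof needs only the inequality of Lemma 3, at points with $f(x)-f^\star\le4\delta$. At such points, Lemma 1 bounds $\|\nabla f(x)\|$ by some $\bar G$. Choose $G_1\in(0,\bar G]$ with $\ell(2G_1)\le2L_0$, and let $\eta\le G_1/(4\ell(2\bar G))$. Apply Lemma 2 with $G=2\max\{G_1,\|\nabla f(x)\|\}$. The Taylor remainder is at most $L_0\eta^2=\eta\varepsilon/8$ if $\|\nabla f(x)\|\le G_1$, and at most $\eta G_1/8$ otherwise. Theorem 2 also remains valid, because its instances have an $L_0$-smooth average.

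### B.2 Oblivious schedules

*Proof of the upper bound in Theorem 3.* Write $S=S(6)$. Use the constant period $q=\lceil\varepsilon M/(100\eta S)\rceil$, or $q=1$ if $S=\infty$. Take $B=4(M+2MT/q)$. The schedule now depends only on the coins.

We check the conclusion of Lemma 5, which is trivial if $q=1$. Let $1\le s<t_*$ and $G=\|\nabla f(x_{s-1})\|$. Lemma 1 and (2), applied to $f$, give $G^2\le8\delta(L_0+L_1G)$. If $G\ge\varepsilon$, the right side is at most $\delta G/\eta$. If $G<\varepsilon$, then $\eta G\le\delta/4$. In both cases $\eta G\le\delta$.

By Lemma 3, every $y\in[x_{s-1},x_s]$ satisfies $f(y)\le f(x_0)+5\delta$. Hence $\sum_m\Psi(\|\nabla f_m(y)\|)\le6MD$, and
$$\sum_m\ell(\|\nabla f_m(y)\|)^2\le S^2\sum_m\frac1{n(\|\nabla f_m(y)\|)}\le7S^2.$$
Integrating along the segment and using Jensen's inequality gives
$$\sum_m\|\nabla f_m(x_s)-\nabla f_m(x_{s-1})\|^2\le7S^2\eta^2.$$
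The orthogonality argument of Lemma 5 now gives $\mathbb E\|\tilde e_t\|^2\le7(q-1)^2S^2\eta^2/M^2\le(\varepsilon/32)^2$.

The expected number of participations in line 2 is at most $B/4$. As before, a run succeeds with probability at least $1/7$. Five runs succeed with probability above $1/2$. They cost $O(M+KM/q)=O(K\min\{M,S/L_0\})$ participations. ∎

### B.3 Functions under the PŁ condition

*Proof of Corollary 4.* Stage $i=0,1,\dots$ starts from a point whose gap is at most $\delta^{(i)}=2^{-i}\delta$. Apply Theorem 1 from that point, with $\delta^{(i)}$ and $2D$ in place of $\delta$ and $D$, and with accuracy $\sqrt{\mu\delta^{(i)}}$. By Assumption 4, the output has gap at most $\delta^{(i)}/2$.

Doubling $D$ multiplies $\Lambda$ by at most $2^{3/2}$. The stage has
$$K=\frac{L_0}\mu+L_1\sqrt{\frac{\delta^{(i)}}\mu},\qquad\omega\le\max\{1,\sqrt{M\mu/L_0}\}.$$
Also $M\le\Lambda_\mu L_0/\mu$, because $\Lambda\ge\sqrt M$ and $\mu\le L_0$. So the stage costs $O(\Lambda_\mu K)$ in expectation. Sum over $\lceil\log_2(\delta/\varepsilon)\rceil$ stages. ∎

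## C Lower bounds

We build a chain of $J$ hidden directions, called links. Each link is split among $k$ clients, which therefore have large curvature. We make this curvature admissible by giving these clients large gradients in an extra coordinate. These gradients cancel in the average.

### C.1 A chain shared among clients

Fix an integer $1\le k\le M/2$ and disjoint sets $\mathcal S_0,\mathcal S_1$ of $k$ clients each. Call their members *holders*. Link $j\in\{1,\dots,J\}$ is held by $\mathcal S_{j\bmod2}$.

Write $x=(z,x_1,\dots,x_J)$, with $z\in\mathbb R$ and $x_j\in\mathbb R^b$; in this appendix, subscripts denote blocks. For each $j$, choose orthonormal vectors $v_{j,m}\in\mathbb R^b$ indexed by the holders of link $j$. Put
$$\beta=\frac M{\sqrt k},\qquad u_j=\frac1{\sqrt k}\sum_mv_{j,m},\qquad\xi_{j,m}=\begin{cases}\beta v_{j,m}&\text{if $m$ holds link $j$},\\0&\text{otherwise.}\end{cases}$$
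Then $\beta\ge1$, $\|u_j\|=1$ and $\frac1M\sum_m\xi_{j,m}=u_j$.

Fix two smooth functions with values in $[0,1]$:

- $\Gamma$ is nondecreasing, equals $0$ on $(-\infty,1/4]$, and equals $1$ on $[1/2,\infty)$.
- $\chi$ equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$.

Let $A=2+2\max|\chi'|$, $\nu(v)=\sqrt{1+\|v\|^2}$ and $\rho(v)=v/\nu(v)$. Put $y_0=1$ and $y_j=\langle u_j,\rho(x_j)\rangle\in(-1,1)$. Define
$$W_j=\Gamma(y_{j-1})\,\chi\Big(3\sum_{l\ge j}\Gamma(2y_l)^2\Big),$$
$$h=\sum_{j=1}^J\Big[\frac{\nu(x_j)-1}2-\Gamma(y_{j-1})(1+y_j)\Big]+(1-\chi(z))\sum_{j=1}^JW_jy_j+A\nu(z),$$
$$r_m=\chi(z)\sum_{j=1}^JW_j\,\langle u_j-\xi_{j,m},\rho(x_j)\rangle.$$
Note that $\sum_mr_m=0$, and that $r_m=0$ for $|z|\ge2$.

**Lemma 7.** *Let $\beta_m=\beta$ for holders and $\beta_m=1$ otherwise. There is an absolute constant $C_0\ge1$ such that:*

*(a) $h(0)-\inf h\le2J$ and $|r_m|\le1+\max_j\|\xi_{j,m}\|$.*

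*(b) $\|\nabla^2h\|\le C_0$. Both $\|\nabla^2(h+r_m)\|$ and $|\partial_z(h+r_m)|$ are at most $C_0\beta_m$.*

*(c) $\|\nabla h\|\ge1/8$ wherever $y_J<1/2$.*

*(d) On the open set $U_j=\{|y_l|<1/8\text{ for all }l\ge j\}$, the function $h+r_m$ equals its truncation, obtained by putting $u_l=0$ for all $l\ge j$. The truncation depends only on the links before $j$ and on $\xi_{j,m}$.*

*Proof.* On the closed support of $W_j$ we have $y_{j-1}\ge1/4$ and $\sum_{l\ge j}\Gamma(2y_l)^2\le2/3$. The latter forces $y_l<1/4$ for all $l\ge j$. So these supports are pairwise disjoint.

(a) Disjointness gives the bound on $r_m$, and also $h\ge A-2J-1$. We have $h(0)=A-1$.

(b) The first two derivatives of $\nu$ and $\rho$ are bounded by absolute constants, and each $y_l$ depends on its own block only. So a function of $y$ with bounded partial derivatives and bounded Hessian has bounded Hessian in $x$. This covers $\sum_j\Gamma(y_{j-1})(1+y_j)$, whose Hessian in $y$ is tridiagonal with bounded entries.

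Let $Z=\sum_{l\ge j}\Gamma(2y_l)^2$. Its Hessian in $y$ is diagonal and bounded, and $\|\nabla_yZ\|^2\le16\max|\Gamma'|^2Z$. Since $Z\le2/3$ on the support of $W_j$, the gradient and Hessian of $W_j$ are bounded by absolute constants. The product rule and disjointness of the supports give (b).

(c) If $|z|>1$, then $|\partial_zh|\ge A/\sqrt2-\max|\chi'|\ge1$. So let $|z|\le1$, and let $i\ge1$ be the first index with $y_i<1/2$. Dropping the index $i$, the gradient of $h$ in this block is
$$v=\frac\rho2-\frac\kappa\nu(u-y\rho),\qquad\kappa=1+\Gamma'(y_i)(1+y_{i+1})\ge1,$$
with $\kappa=1$ if $i=J$. There are three cases.

- If $\nu\le2$, then $\langle v,u\rangle\le(y^2+y-1)/2\le-1/8$.
- If $\nu>2$ and $y\le0$, then $\langle v,\rho\rangle\ge\|\rho\|^2/2\ge3/8$.
- If $\nu>2$ and $0<y<1/2$, then $\langle v,\rho-yu\rangle=(\frac12+\frac{\kappa y}\nu)(\|\rho\|^2-y^2)\ge1/4$.

Each test vector has norm at most $1$, so $\|v\|\ge1/8$.

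(d) On $U_j$ we have $\Gamma(y_l)=\Gamma(2y_l)=0$ for $l\ge j$. Thus $W_j=\Gamma(y_{j-1})$, and $W_l=0$ for $l>j$. The only remaining terms of $h+r_m$ that contain some $u_l$ with $l\ge j$ sum to
$$\Gamma(y_{j-1})\,y_j\,\big[-1+(1-\chi(z))+\chi(z)\big]=0.$$
In the truncation, $W_l$ vanishes identically for $l>j$, which gives the last claim. ∎

### C.2 Fitting the chain into the class

**Lemma 8.** *Let $\varepsilon\le c\sqrt{L_0\delta/M}$ for a small enough absolute constant $c$, and let $G\ge0$ satisfy $k\Psi(G)\le MD/64$. There are $\lambda>0$, a function $\psi:\mathbb R\to\mathbb R$ and an integer*
$$J=\Omega\left(\frac\delta{\varepsilon^2}\min\left\{L_0,\ \frac{\sqrt k\,\ell(G)}M\right\}\right)\tag{4}$$
*such that Assumptions 1–3 hold for*
$$f_m(x)=16\varepsilon\lambda\,(h+r_m)(x/\lambda)+s_m\psi(z),$$
*for all choices of $b\ge k$, of the holders, and of the vectors $v_{j,m}$. Here $s_m=1$ on $\mathcal S_0$, $s_m=-1$ on $\mathcal S_1$, and $s_m=0$ otherwise.*

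*Proof.* Put
$$\hat\ell=\min\{\ell(G),\beta L_0\},\quad\gamma=16C_0\varepsilon\beta,\quad\lambda=\frac{2\gamma}{\hat\ell},\quad\alpha=16\varepsilon\lambda,\quad J=\Big\lfloor\frac\delta{6\alpha}\Big\rfloor.$$
Since $\hat\ell\ge L_0$ and $\beta\le M$, we have $\alpha=512C_0\varepsilon^2\beta/\hat\ell\le\delta/6$ for small $c$. Thus $J\ge\delta/(12\alpha)$, which is (4).

Let $G'\le G$ be the least $s\ge0$ with $\ell(s)\ge\hat\ell$. Since $\ell\le\hat\ell$ on $[0,G')$, we have $G'^2/\hat\ell\le2\Psi(G)$.

Let $\psi$ be odd, with continuous derivative defined on $[0,\infty)$ as follows. It equals $G'+\gamma$ on $[0,2\lambda]$. It then decreases according to
$$\psi''=-\tfrac12\,\ell\big((\psi'-\gamma)_+\big)$$
until it reaches zero, and it stays zero afterwards. This separable equation reaches zero at a finite distance, because $\ell\ge L_0$.

*Smoothness.* The average is $f=\alpha h(\cdot/\lambda)$. By Lemma 7(b), the Hessians of $f$ and of every non-holder have norm at most $16C_0\varepsilon/\lambda=\hat\ell/(2\beta)\le L_0/2$.

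For a holder, Lemma 7(b) gives $\|\nabla f_m\|\ge|\partial_zf_m|\ge(\psi'(z)-\gamma)_+$. The Hessian of the first summand of $f_m$ has norm at most:

- $\gamma/\lambda\le\ell(G')/2$ where $|z|\le2\lambda$, and there $\|\nabla f_m\|\ge G'$;
- $L_0/2$ where $|z|>2\lambda$, because $r_m(\cdot/\lambda)$ vanishes there.

Also $|\psi''|\le\frac12\ell(\|\nabla f_m\|)$ except at finitely many values of $z$. So along any unit-speed segment, $\nabla f_m$ is continuous and piecewise $C^1$, with derivative of norm at most $\ell(\|\nabla f_m\|)$. Integration shows that $f_m$ is $\ell$-smooth.

*Gaps.* Lemma 7(a) gives $\delta_0\le2J\alpha\le\delta/3$. Changing variables to $s=\psi'$,
$$\sup|\psi|=2\lambda(G'+\gamma)+\int_0^{G'+\gamma}\frac{2s\,ds}{\ell((s-\gamma)_+)}.$$
The integral equals $\gamma^2/\ell(0)+2\int_0^{G'}(s+\gamma)\,ds/\ell(s)$. Since $s+\gamma\le2s+\gamma\mathbf 1_{s<\gamma}$, it is at most $4\Psi(G)+3\gamma^2/L_0$. Moreover,
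$$2\lambda G'\le\frac{2(\gamma^2+G'^2)}{\hat\ell}\le\frac{2\gamma^2}{L_0}+4\Psi(G),\qquad\alpha\beta\le\lambda\gamma\le\frac{2\gamma^2}{L_0}.$$
Hence $\alpha\beta+\sup|\psi|\le8\Psi(G)+11\gamma^2/L_0$.

By Lemma 7(a), non-holders satisfy $f_m\ge f-\alpha$, and holders satisfy $f_m\ge f-\alpha-\alpha\beta-\sup|\psi|$. Therefore
$$\Delta^\star\le\alpha+\frac{2k}M\left(8\Psi(G)+\frac{11\gamma^2}{L_0}\right)\le\frac\delta6+\frac D4+22(16C_0)^2\frac{M\varepsilon^2}{L_0}.$$
For small $c$, the last term is at most $\delta/4$. So $\delta_0+\Delta^\star\le D$. ∎

### C.3 Local steps do not reveal further links

Draw the families $(v_{j,m})_m$ uniformly at random, independently for different $j$. Put $k'=\lceil k/256\rceil$.

We run a method against a *simulated oracle*. It keeps a current link $j$, initially $1$. When client $m$ begins a participation, the oracle acts as follows.

1. If $m$ holds link $j$, it exposes $v_{j,m}$.
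2. If $k'$ vectors of link $j$ are now exposed, it exposes the rest and increases $j$ by one. If this gives $j=J+1$, the simulation *finishes*.
3. Unless it has finished, it answers all queries of this participation using the truncation at $j$ from Lemma 7(d) in place of $h+r_m$.

No client holds two consecutive links. So, given the holder sets, the answers depend only on exposed vectors. Finishing requires at least $Jk'$ participations of holders.

**Lemma 9.** *Fix $Q$ and $H$, and let $b\ge k+1536J(QH+1)$. A method with $Q$ participations finds an $\varepsilon$-stationary point of the instance in Lemma 8 with probability at most $1/6+\mathbb P(\text{the simulation finishes})$.*

*Proof.* Consider a query, or the output, of the simulated run. Evaluate the $y_l$ at this point divided by $\lambda$, and let $j$ be the current link. Condition on the seed, the holder sets and the exposures so far. This determines the point. In each block, the unexposed vectors form a uniformly random orthonormal family in the orthogonal complement of the exposed ones.

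For $l\ge j$, the exposed part of $u_l$ has norm at most $\sqrt{(k'-1)/k}<1/16$. The remaining part has norm at most $1$ and is rotationally invariant in a space of dimension at least $b-k$. Its inner product with a fixed vector of norm at most $1$ therefore has second moment at most $1/(b-k)$. By Chebyshev's inequality, $|y_l|\ge1/8$ has probability at most $256/(b-k)$.

There are at most $QH+1$ points and $J$ links. So with probability at least $5/6$, every rescaled point lies in the set $U_j$ of its current link.

Suppose this happens and the simulation does not finish. By Lemma 7(d) and induction on the queries, the real and simulated runs coincide. The output has $y_J<1/8$. Lemma 7(c) then gives $\|\nabla f\|\ge16\varepsilon/8>\varepsilon$ at the output. ∎

*Proof of Theorem 2.* By Lemma 9, success with probability $1/2$ requires $Q\ge Jk'\ge Jk/256$. By (4), for every pair $(k,G)$ allowed in Lemma 8,
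$$Q^\star=\Omega\left(\frac{L_0\delta}{\varepsilon^2}\min\left\{k,\ \frac{k^{3/2}\ell(G)}{ML_0}\right\}\right).\tag{5}$$
Choose $G$ at which the minimum defining $\Lambda$ is at least $\Lambda/2$.

If $n(G)\ge64$, take $k=\lfloor n(G)/64\rfloor$. Then $k\Psi(G)\le MD/64$ and $n(G)/128\le k\le M/2$, so (5) proves the claim.

Otherwise $\sqrt M\le\Lambda<128$, so $M$ and $\Lambda$ are bounded by absolute constants. In this case apply (5) with $k=1$ and $G=0$. ∎

*Proof of the lower bound in Theorem 3.* Take any $G$ with $\Psi(G)\le MD/64$, and put $k=\max\{1,\lfloor n(G)/64\rfloor\}$. Lemma 8 applies, and $k\ge n(G)/128$.

Draw the holder sets uniformly at random. An oblivious schedule is independent of them, so it contains at most $2kQ/M$ participations of holders in expectation. By Markov's inequality, the simulation finishes with probability at most $2kQ/(MJk')\le512Q/(MJ)$.

By Lemma 9, success with probability $1/2$ requires $Q\ge MJ/1536$. Insert (4) and take the supremum over $G$. ∎

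## D Evaluating the rates

Put $w(G)=1+\Psi(G)/D=M/n(G)$. Then
$$\Lambda=\sup_G\min\left\{\frac M{w(G)},\ \frac{\sqrt M\,\ell(G)}{L_0\,w(G)^{3/2}}\right\},\qquad S(a)=\sup_{w(G)\le1+aM}\sqrt{\frac M{w(G)}}\ \ell(G).\tag{6}$$

*Proof of Corollary 2.* For affine $\ell$ we have $L_1^2\Psi(G)\le L_1G$. By (2), also $L_1G\le L_1\sqrt{2\ell\Psi}\le\ell/2+L_1^2\Psi$. So $\ell(G)$ is within a factor $2$ of $L_0+L_1^2D(w-1)$, and $w$ ranges over $[1,\infty)$.

In (6), the bound $\ell\le2w(L_0+L_1^2D)$ gives the upper estimate for $\Lambda$, and $w=2$ gives the lower one.

For fixed $a$, (6) gives $S(a)=O(\sqrt ML_0+ML_1^2D)$. The choices $w=1$ and $w=1+aM$ attain the two terms up to constants. Apply Corollary 1 and Theorem 3. ∎

*Proof of Corollary 3.*

**1.** For any $G_1$, splitting the supremum in (6) at $G_1$ gives
$$\frac\Lambda M\le\max\left\{\frac1{w(G_1)},\ \frac{\ell(G_1)}{\sqrt ML_0}\right\}.$$
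If $\Psi$ is unbounded, let $M\to\infty$ and then $G_1\to\infty$. If $\Psi$ is bounded, then $\ell$ is unbounded, and letting $G\to\infty$ in (6) gives $\Lambda\ge M/\sup w$.

**2.** By (6), $\Lambda/\sqrt M$ increases to $\sup_G\ell(G)/(L_0w(G)^{3/2})$ as $M\to\infty$.

**3.** Let $p<2$ and $r=p/(2-p)$. Then $w\asymp(1+G)^{2-p}$ and $\ell\asymp w^r$. Hence
$$\Lambda\asymp\sup_{w\ge1}\min\big\{M/w,\ \sqrt M\,w^{r-3/2}\big\},\qquad S(a)\asymp M^{\max\{1/2,\,r\}}.$$
If $r\le3/2$, that is $p\le6/5$, the supremum is $\sqrt M$. Otherwise the two terms meet at $w=M^{1/(2r-1)}$, and the supremum is $M^{4(p-1)/(3p-2)}$. The formula for $S(a)$ gives the oblivious row for $p<2$.

For $p=2$, we have $w\asymp\ln(2+G)$. The minimum in (6) is $O(M^{3/4})$ for $G\le M^{1/8}$ and $O(M/\ln M)$ for larger $G$. It is $\Omega(M/\ln M)$ at $G=M$.

For $p>2$, the function $\Psi$ is bounded, so $\Lambda\asymp M$ by the proof of part 1.

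Finally, let $p\ge2$ and take $G=M$. Then $w=O(\ln M)$, so this $G$ is allowed in $S(1/64)$ for large $M$. It gives $S(1/64)/L_0\ge M$ for large $M$, and Theorem 3 completes the table. ∎
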